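# Frugal Optimization With and Without Cost Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In hyperparameter optimization (HPO), evaluation costs can differ by orders of magnitude. Wu, Wang and Huang (2021) showed that their method FLOW² controls its total cost without ever looking at a cost, under a monotonicity condition linking cost and loss. We ask when any cost-blind method can do this without that condition, and what is gained by looking. For losses with condition number $\kappa$ and log-convex costs, there is a sharp threshold. Suppose the optimum lies within distance $R$ of the start, in units that make the log-cost 1-Lipschitz, and costs at least $e^{cR}$ times as much. If $c>\frac{\kappa-1}{\kappa+1}$, a blind method pays a multiple of the optimum's cost that is independent of $R$. Below the threshold the best multiple is exponential in $R$, and we determine the exponent exactly. FLOW² can be exponential on both sides. With cost observations, the optimal deterministic multiple for $c=0$ and large $R$ falls to $\Theta(\sqrt{\min\{d,\log\kappa\}}\,R/\log R)$ in dimension $d$.

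## 1 Introduction

Hyperparameters such as the number of trees or the width of a network determine both the quality of a model and the price of training it. A tuning method should therefore be judged by what it spends relative to training the best configuration once. Wu et al. (2021) formulated HPO in this way and bounded that ratio for FLOW², a randomized local search started at a cheap configuration. FLOW² is *cost-blind*: its decisions depend only on losses. Its guarantee assumes that, just above the cost of the optimum, a more expensive configuration never has smaller loss. They left weaker conditions and the use of cost observations for future work. In this paper we study blindness itself, and determine when it is harmless and what it costs otherwise.

### 1.1 Problem formulation

Let $f(x)$ be the loss and $g(x)>0$ the evaluation cost of $x\in\mathbb R^d$, with $d\ge2$. Write $h=\log g$ and let the initial point be $x_0=0$. Norms are Euclidean and logarithms are natural.

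**Condition 1 (Loss).** $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$. Its minimizer satisfies $\|x^*\|\le R$, where $R\ge1$.

**Condition 2 (Cost).** $h$ is convex, and both $h$ and $\nabla h$ are 1-Lipschitz.

In logarithmic coordinates, a product of powers of the hyperparameters has the form $e^{\langle a,x\rangle}$. This is the *factorized cost* of Wu et al., with real exponents. Every positive combination of such terms satisfies Condition 2 once the unit of length makes all $\|a\|\le1$.

**Condition 3 (Low-cost initialization).** $g(x^*)\ge e^{cR}g(x_0)$, where $c\in[0,1]$.

We call $c$ the *alignment*. The value $c=0$ says only that the start costs no more than the optimum. The value $c=1$ says that the optimum lies in the direction of fastest cost growth.

Fix $\epsilon\in(0,\frac12]$, and call $x$ an *$\epsilon$-solution* if $\|x-x^*\|\le\epsilon R$. An algorithm $\pi$ knows $d,\mu,L,R,c,\epsilon$, but neither $f$ nor $g$. On evaluating $x$ it pays $g(x)$. A *cost-blind* algorithm then learns $f(x)$, and a *cost-observing* algorithm learns $f(x)$ and $g(x)$.

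Let $G(\pi)$ be the total cost up to and including the first evaluation of an $\epsilon$-solution, or $\infty$ if there is none. We study
$$\rho(\pi)=\sup_{f,g}\ \mathbb E[G(\pi)]/g(x^*),$$
with the supremum over Conditions 1–3.

### 1.2 Contribution

Put
$$\alpha=\frac{1-c}2,\qquad \beta=\frac{1+c}2,\qquad c^*=\frac{\kappa-1}{\kappa+1},\qquad 
\Phi=\frac{\big(\sqrt{\kappa\alpha}-\sqrt\beta\big)_+^2}{\kappa-1}.$$
Then $\Phi>0$ exactly when $c<c^*$. For small $\epsilon$ and large $R$, our results are as follows.

| Method | Worst-case ratio | Theorems |
|---|---|---|
| Best cost-blind, $c>c^*$ | $O\big(d\kappa(\frac1{c-c^*}+\log\frac1\epsilon)\big)$ | 1 |
| Best cost-blind, $c<c^*$ | $e^{\Phi R}$, up to a polynomial factor | 1, 2 |
| FLOW² with a small step, any $c<1$ | exponential, with exponent strictly above $\Phi$ | 3 |
| Best deterministic cost-observing, $c=0$, $\kappa\ge2$ | $\Theta\big(\sqrt{\min\{d,\log\kappa\}}\,R/\log R\big)$ | 4, 5 |

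On the cost-blind side, one algorithm attains the optimal exponent for all $c$ at once, and randomization cannot improve it. On the cost-observing side, the bounds match up to absolute constants.

### 1.3 Related work

FLOW² is close to the stochastic three points method (Bergou et al. 2020). In Bayesian optimization, observed costs enter through expected improvement per second (Snoek et al. 2012), which can be arbitrarily worse than an optimal policy (Astudillo et al. 2021). Zhang et al. (2026, Proposition 1) separate cost-blind from cost-aware control when choosing among finitely many search branches. Other priced-query models attach prices to input variables (Charikar et al. 2002), to the summands of an objective (Mohri et al. 2026), or to oracle accuracy (Paing and Jacot 2026). We know of no earlier minimax analysis of cost-blindness in continuous optimization.

Our blind algorithm is the iteration of Halpern (1967), used to follow the classical Tikhonov regularization path. What is new is the optimality of that path for cost. Our observing algorithm expands a cheap region using Lipschitz continuity, as in safe exploration (Sui et al. 2015). It also uses nested convex body chasing (Bubeck et al. 2020), whose optimal Euclidean ratio was obtained by Chen, Liang and Wang (2026).

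Gupta et al. (2021) found the factor $\sqrt{\min\{d,\log\kappa\}}$ in the path length of gradient descent on quadratics. Here it governs the cost of all deterministic algorithms. That lower bound builds on resisting oracles (Nemirovski and Yudin 1983) and on the one-direction-at-a-time adversary of Friedman and Linial (1993).

## 2 Method

We first present the blind algorithm ANCHOR and its analysis. We then show that its exponent is optimal and that the exponent of FLOW² is not. Finally we turn to cost observations. Full proofs are in the appendices.

### 2.1 ANCHOR

> **Algorithm 1: ANCHOR**
>
> 1. Set $n=\lceil2\kappa^2R\rceil$, $J=\lceil\kappa\log(2/\epsilon)\rceil$ and $\tau_k=\min\{k/n,1\}$.
> 2. For $k=0,\dots,n+J$:
>    - evaluate $x_k$, and form the forward-difference gradient $\hat\nabla f(x_k)$ with increment $\epsilon/(\kappa\sqrt d)$;
>    - set $x_{k+1}=\tau_{k+1}\big(x_k-\hat\nabla f(x_k)/L\big)$.

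**Insights about frugality.** By convexity of $h$, every point of the segment $[x_0,x^*]$ costs at most $g(x^*)$. A blind method should therefore stay near this unknown segment. Pure descent settles the stiff directions first and can swing far from it. ANCHOR limits the swing by pulling toward $x_0$ and releasing the pull slowly.

For $\tau\in(0,1]$, let $p(\tau)$ minimize $f(x)+\frac\lambda2\|x\|^2$ with $\lambda=L(1-\tau)/\tau$. Put $p(0)=0$.

### 2.2 Convergence and cost analysis of ANCHOR

**Proposition 1 (Convergence).** Under Condition 1, $\|x_k-p(\tau_k)\|\le1$ for all $k$, and $\|x_{n+J}-x^*\|\le\epsilon$.

**Proposition 2 (Cost along the path).** Under Conditions 1–3, for $w\in[0,1]$,
$$g(p(1-w))\le g(x^*)\,e^{R\varphi(w)},\qquad \varphi(w)=\frac{\alpha\kappa w}{1+(\kappa-1)w}-\beta w .$$
Moreover, $\max_{[0,1]}\varphi=\Phi$.

**Theorem 1 (Total cost of ANCHOR).** For every $c$,
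$$\rho(\mathrm{ANCHOR})=O\big(d\kappa^2R\,e^{\Phi R}+d\kappa\log(1/\epsilon)\big).$$
If $c>c^*$, then $\rho(\mathrm{ANCHOR})=O\big(d\kappa/(c-c^*)+d\kappa\log(1/\epsilon)\big)$.

### 2.3 Limits of cost-blind search

**Theorem 2 (Lower bound for cost-blind algorithms).** Let $c<c^*$ and $\epsilon<\sqrt{\Phi/(\kappa-1)}$. Every cost-blind algorithm, deterministic or randomized, has $\rho\ge\frac12e^{\Phi R}$. This holds already for factorized costs.

**Proof idea.** We build two mirror-image instances whose losses agree on a wedge. The algorithm must leave the wedge before it can tell them apart, and every point outside is expensive in at least one of them.

**Remark 1 (The threshold).** The number $c^*$ is the sine of the largest possible angle between $-\nabla f(x)$ and $x^*-x$. The threshold is crossed when this angle and $\arccos c$ sum to a right angle. At $c=0$ the exponent is $\Phi=\frac12\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

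Recall that FLOW² with stepsize $\delta$ draws a uniform unit vector $u$. It moves to the first of $x+\delta u$ and $x-\delta u$ that lowers the loss, and otherwise stays at $x$.

**Theorem 3 (Total cost of FLOW²).** Let $\eta>0$.

(a) For $c<1$, put $\Phi_{\rm flow}=\alpha(1-\frac1\kappa)\big(\frac{\alpha}{\kappa\beta}\big)^{1/(\kappa-1)}$. Then $\Phi_{\rm flow}>\Phi$. There is $\delta_0>0$, independent of $R$, such that whenever $\delta\le\delta_0R$ and $\epsilon\le\delta_0$,
$$\rho(\mathrm{FLOW}^2)\ge\tfrac12e^{(\Phi_{\rm flow}-\eta)R}.$$

(b) If $\kappa\ge\kappa_0(\eta)$, this bound holds for every $c\in[0,1]$ with $\Phi_{\rm flow}$ replaced by $1$.

Since $\Phi<\frac12$, part (b) shows that FLOW² can pay about the square of the optimal blind ratio, or more.

**Remark 2 (The monotonicity condition).** These results do not conflict with the theorem of Wu et al. Its hypothesis requires $f(x')\ge f(x'')$ whenever $g(x')>g(x'')\ge g(x^*)$ and $g(x')$ is close to $g(x^*)$. For $g=e^{\langle a,x\rangle}$ with $a\neq0$ and $d\ge2$, this fails at every strict local minimizer of a continuous loss. Take $x''=x^*+v$ with a small nonzero $v\perp a$, and $x'=x^*+ta$ with $t\downarrow0$.

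### 2.4 Incorporating cost observations

The algorithm WALK works at cost levels $t=h(0)+1,h(0)+2,\dots$. At level $t$ it keeps a walker $z$ in the cheap set $C=\{h\le t\}$, starting from $z=0$. It reaches other points only through the following routine, in which $s=\frac12\log R$ and $R\ge e^2$.

> **Algorithm 2: PROBE($p$)**
>
> 1. Evaluate the point $z'$ at distance $\min\{s,\|p-z\|\}$ from $z$ toward $p$.
> 2. If $h(z')>t$, return *failure* and $v=\hat\nabla h(z')$.
> 3. Set $z=z'$. If $z=p$, return *success* and $v=\hat\nabla f(p)$. Otherwise go to step 1.

The forward differences use increments at most $1$, chosen so that the gradient errors are at most $\zeta$. Evaluations are exact, so $\zeta$ can be as small as we need at no extra cost.

**Proposition 3 (Probing).** A failed probe at $p$ gives
$$\langle v,y-p\rangle<h(y)-t+\zeta\|y-p\|\quad\text{for all }y.$$
Probes at $p_1,\dots,p_T$, with path length $\ell=\sum_j\|p_j-p_{j-1}\|$ and $p_0=0$, cost at most $e^t\big(\ell/s+T(d+1)e^{s+1}\big)$ in total.

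At each level, WALK runs one of two probing strategies with short paths. One chases nested convex bodies (Lemma 2), and the other follows projected gradient descent (Lemma 4).

**Theorem 4 (Total cost of WALK).** For $\kappa\ge2$ and every $c$, the second strategy gives
$$\rho(\mathrm{WALK})\le O\big(\sqrt{\log\kappa}\;R/\log R\big)+\sqrt R\cdot\mathrm{poly}(d,\kappa,\log(R/\epsilon)).$$
For $R\ge R_0(d,\kappa,\epsilon)$, the better strategy gives $\rho(\mathrm{WALK})=O\big(\sqrt{\min\{d,\log\kappa\}}\,R/\log R\big)$.

**Theorem 5 (Lower bound for cost-observing algorithms).** Let $\kappa\ge2$, $c=0$, $\epsilon\le1/(3\sqrt\kappa)$ and $R\ge d$. Every randomized cost-observing algorithm has $\rho=\Omega(R/\log R)$. Every deterministic one has $\rho=\Omega\big(\sqrt{\min\{d,\log\kappa\}}\,R/\log R\big)$.

**Proof idea.** A deterministic algorithm with ratio $\rho$ cannot step much more than $\log\rho$ outside the convex hull of the optimum and its earlier queries, because the cost might start rising there. A determinant argument shows that a slowly growing hull stays thin in some direction. We repeatedly hide the next coordinate of the optimum in that direction.

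### 2.5 Discussions

**(1) No cost model needed.** ANCHOR uses neither $c$ nor the smoothness of $h$. It needs only the unit of length in Condition 2.

**(2) Gradients do not help.** Theorem 2 also holds when evaluations reveal $\nabla f$, since its two losses have equal gradients on the wedge.

**(3) Scope.** The results are theoretical and assume strongly convex losses and exact evaluations. The lower bounds pass to every larger class of instances. Theorem 3 concerns a constant stepsize, and does not cover the restarts and adaptive steps that Wu et al. use in practice.

## 3 Conclusion and Future Work

Cost-blind search can be frugal when the alignment exceeds $\frac{\kappa-1}{\kappa+1}$, and pays $e^{\Phi R}$ when it falls short. Following the regularization path attains this exponent, and observing costs removes the exponential altogether. It remains open whether the factor $\sqrt{\min\{d,\log\kappa\}}$ is necessary for randomized cost-observing algorithms, and how noise affects the threshold.

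## Appendix A: More Details about Cost-blind Search

### A.1 Facts and definitions

We write $\mathbb B(x,r)$ for a closed ball and $\Pi_C$ for projection onto $C$.

**Fact 1** (Nesterov 2004, Theorem 2.1.12). Under Condition 1, if $u=x-y$ and $v=\nabla f(x)-\nabla f(y)$, then $\langle v-\mu u,v-Lu\rangle\le0$. Consequently $I-\gamma\nabla f$ is $(1-\gamma\mu)$-Lipschitz for $0<\gamma\le1/L$.

**Fact 2.** If $\nabla F$ is $L'$-Lipschitz, forward differences with increment $\nu$ estimate $\nabla F$ within $L'\nu\sqrt d/2$.

For $\tau=1-w\in(0,1]$ and $\lambda=L(1-\tau)/\tau$, define
$$m_1=\frac L{L+\lambda}=1-w,\qquad m_2=\frac\mu{\mu+\lambda}=1-\frac{\kappa w}{1+(\kappa-1)w}.$$
Then
$$\varphi(w)=\alpha(1-m_2)-\beta(1-m_1).\tag{1}$$
The point $p=p(\tau)$ satisfies $\nabla f(p)=-\lambda p$. Fact 1 at $(p,x^*)$ therefore reads $\langle p-m_1x^*,p-m_2x^*\rangle\le0$, that is,
$$\Big\|p(\tau)-\frac{m_1+m_2}2x^*\Big\|\le\frac{m_1-m_2}2\|x^*\|.\tag{2}$$
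Both formulas also hold at $\tau=0$ with $m_1=m_2=0$.

### A.2 Technical lemma

**Lemma 1.** Let $f$ satisfy Condition 1 with $R=1$. Let $z\ne x^*$ lie on its gradient flow from $0$, and let $\eta>0$. There is $\delta_0>0$ such that for $\delta\le\delta_0$, with probability at least $\frac12$, FLOW² evaluates a point of $\mathbb B(z,\eta)$ before any point of $\mathbb B(x^*,\delta_0)$.

*Proof.* Let $F=-\mathbb E|u_1|\cdot\nabla f/\|\nabla f\|$, where $u$ is a uniform unit vector. The solution of $X'=F(X)$, $X(0)=0$, reaches $z$ at a finite time $T$. Fix a compact neighborhood of $X([0,T])$ that avoids $x^*$. On it, $\|\nabla f\|$ is bounded below and $F$ is Lipschitz.

If $|\langle\nabla f(x),u\rangle|>L\delta/2$, smoothness shows that the step of FLOW² is $-\delta\,\mathrm{sign}(\langle\nabla f(x),u\rangle)\,u$, as in Lemma 2 of Wu et al. The remaining directions have probability $O(\delta)$. Hence, inside the neighborhood, the conditional mean of a step is $\delta F(x)+O(\delta^2)$.

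Run $\lfloor T/\delta\rfloor$ steps, stopping on exit from the neighborhood. The sum of the centered steps is a martingale with second moment at most $T\delta$. By Doob's inequality, its norm stays below $\sqrt{2T\delta}$ with probability at least $\frac12$. On this event, the discrete Gronwall inequality gives $\|x_k-X(k\delta)\|=O(\sqrt\delta)$ up to the stopping time. For small $\delta$ there is thus no exit, and the last iterate is within $\eta$ of $z$. Every evaluation is within $\delta$ of an iterate, so all evaluations stay a fixed distance from $x^*$. ∎

### A.3 Full proofs of Propositions 1–2 and Theorems 1–3

*Proof of Proposition 1.* The map $S=I-\nabla f/L$ is $q$-Lipschitz with $q=1-1/\kappa$, and $p(\tau)=\tau S(p(\tau))$. By (2), $\|p(\tau)\|\le\tau R$, so $\|S(p(\tau))\|\le R$ for $\tau>0$. For $\tau<\tau'$ it follows that
$$\|p(\tau')-p(\tau)\|\le q\|p(\tau')-p(\tau)\|+(\tau'-\tau)R.$$
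Thus $p$ is $\kappa R$-Lipschitz.

Let $r_k=\|x_k-p(\tau_k)\|$, so $r_0=0$. By Fact 2,
$$r_{k+1}\le qr_k+\frac{\kappa R}n+\frac\epsilon{2\kappa}\le qr_k+\frac1\kappa,$$
which gives $r_k\le1$. For $k\ge n$ the term $\kappa R/n$ is absent. Hence $r_{n+J}\le q^J+\epsilon/2\le\epsilon$. ∎

*Proof of Proposition 2.* Let $\bar m=(m_1+m_2)/2$. Convexity and Condition 3 give $h(\bar mx^*)\le h(x^*)-(1-\bar m)cR$. By (2), the Lipschitz bound and (1),
$$h(p(1-w))-h(x^*)\le R\Big(\frac{m_1-m_2}2-(1-\bar m)c\Big)=R\varphi(w).$$
The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi'(0)=\kappa\alpha-\beta=-\frac{\kappa+1}2(c-c^*)$. If $c\ge c^*$, its maximum is $0$. Otherwise its derivative vanishes at
$$w^*=\frac{\sqrt{\kappa\alpha/\beta}-1}{\kappa-1}\in(0,1),$$
and substitution gives $\varphi(w^*)=\Phi$. ∎

*Proof of Theorem 1.* The $d+1$ evaluations of iteration $k$ lie within distance $2$ of $p(\tau_k)$. Therefore
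$$\rho\le e^2(d+1)\Big(J+1+\sum_{j=1}^ne^{R\varphi(j/n)}\Big).$$
The sum is at most $ne^{\Phi R}$. If $c>c^*$, then $\varphi(w)\le-\frac{\kappa+1}2(c-c^*)w$. The sum is then bounded by a geometric series, and is at most $\frac{2n}{R(\kappa+1)(c-c^*)}\le\frac{6\kappa}{c-c^*}$. ∎

*Proof of Theorem 2.* Take $\lambda,m_1,m_2$ at $w=w^*$. In the first two coordinates, set
$$y=R(\sqrt\beta,\sqrt\alpha),\qquad a=(\sqrt\beta,-\sqrt\alpha),\qquad p=R(m_1\sqrt\beta,\,m_2\sqrt\alpha).$$
Define
$$f(x)=-\lambda\langle p,x\rangle+\frac\mu2\|x-p\|^2+\frac{L-\mu}2\langle e_1,x-p\rangle_+^2,\qquad g(x)=e^{\langle a,x\rangle}.$$
Since $\lambda m_1=L(1-m_1)$ and $\lambda m_2=\mu(1-m_2)$, we have $\nabla f(y)=0$. Also $\|y\|=R$, $\|a\|=1$ and $\langle a,y\rangle=cR$, so Conditions 1–3 hold. By (1), $\langle a,p\rangle=(c+\Phi)R>0$.

Let $\sigma x=2\langle p,x\rangle p/\|p\|^2-x$, an orthogonal involution fixing $p$. The pair $(f\circ\sigma,g\circ\sigma)$ is a second instance, with minimizer $\sigma y$. The two losses agree on the $\sigma$-invariant wedge
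$$W=\{x:\langle e_1,x-p\rangle\le0,\ \langle\sigma e_1,x-p\rangle\le0\}.$$
Both minimizers are at distance at least $\langle e_1,y-p\rangle=R\sqrt\beta\,w^*=R\sqrt{\Phi/(\kappa-1)}$ from $W$. Hence $W$ contains no $\epsilon$-solution of either instance.

The vector $a+\sigma a$ is a positive multiple of $p$, and $p+m_2Ra$ is a positive multiple of $e_1$. So $e_1$, and by symmetry $\sigma e_1$, are nonnegative combinations of $a$ and $\sigma a$. Consequently
$$\max\{\langle a,x\rangle,\langle\sigma a,x\rangle\}\le(c+\Phi)R\quad\Longrightarrow\quad x\in W.\tag{3}$$

Fix the random seed of a blind algorithm. Its two runs coincide up to and including its first query outside $W$. If there is no such query, both total costs are infinite. Otherwise, by (3), that query costs more than $e^{\Phi R}g(y)$ in at least one run. So the two total costs always sum to at least $e^{\Phi R}g(y)$. Taking expectations proves the claim. ∎

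*Proof of Theorem 3.* Replacing $f$ by $R^2f(\cdot/R)$ and $\delta$ by $R\delta$ dilates a run of FLOW² by $R$. By Lemma 1, it suffices to find an instance with $R=1$ and $g=e^{\langle a,x\rangle}$ whose gradient flow reaches a point $z$ with $\langle a,z-x^*\rangle$ as large as claimed.

(a) Take $y,a$ as above with $R=1$, and let
$$f(x)=\frac L2(x_1-y_1)^2+\frac\mu2\sum_{i\ge2}(x_i-y_i)^2.$$
Along the flow, $\langle a,z(t)-y\rangle=\psi(t):=\alpha e^{-\mu t}-\beta e^{-Lt}$. Its maximum is $\Phi_{\rm flow}>0$, attained at $e^{-\mu t}=(\alpha/(\kappa\beta))^{1/(\kappa-1)}$. For $0<w<1$, (1) gives
$$\varphi(w)=\int_0^\infty\lambda e^{-\lambda t}\psi(t)\,dt<\Phi_{\rm flow}.$$
Hence $\Phi<\Phi_{\rm flow}$.

(b) Let $x^*=a=e_1$, so Condition 3 holds for every $c$. In the first two coordinates, use polar coordinates $(r,\vartheta)$ about $x^*$, with the origin at $r=1$, $\vartheta=0$.

For $k>0$, the spiral arc $r=e^{k\vartheta}$, $0\le\vartheta\le\pi$, has positive curvature, and its tangent turns by exactly $\pi$. Join it to its point reflection through the midpoint of its endpoints. The result is a closed convex $C^1$ curve, piecewise smooth, with curvature between two positive constants. The point $x^*$ lies on the open chord between the endpoints, so it is inside the curve.

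Let $N$ be the gauge of the enclosed body about $x^*$. Then $N^2$ is $C^1$, and off two rays its Hessian lies between two positive multiples of the identity. Thus a multiple of $N^2+\sum_{i\ge3}x_i^2$ satisfies Condition 1 for all large $\kappa$.

On $0\le\vartheta\le\pi$ we have $N=re^{-k\vartheta}$, so the gradient flow from the origin follows $r=e^{-\vartheta/k}$. It reaches $z=(1+e^{-\pi/k})e_1$, where $\langle a,z-x^*\rangle=e^{-\pi/k}$. Choose $k$ with $e^{-\pi/k}\ge1-\eta/2$, and apply Lemma 1 with $\eta/2$. ∎

## Appendix B: More Details about Cost-observing Search

### B.1 Facts and definitions

**Fact 3** (Grünbaum 1960). A hyperplane through the centroid $\mathrm{cg}(K)$ of a convex body $K$ leaves at least a $1/e$ fraction of its volume on each side.

**Fact 4** (Chen, Liang and Wang 2026, Theorem 1.1). There is a deterministic online rule that starts at $0$ and, given nonempty closed convex sets $K_1\supseteq K_2\supseteq\cdots$ in $\mathbb R^d$, selects $b_j\in K_j$. Its total movement through round $T$ is $O(\sqrt d)\,\mathrm{dist}(0,K_T)$.

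**Fact 5.** For a nonempty closed convex set $H$, let $h_H(x)=\min_y\{\mathrm{dist}(y,H)+\frac12\|x-y\|^2\}$. This Moreau envelope satisfies Condition 2, vanishes on $H$, and is at least $\mathrm{dist}(x,H)-\frac12$.

A level $t$ is *good* if $t\ge h(x^*)+1$. Whenever we take $\zeta$ small, the required bound depends only on the known parameters.

*Proof of Proposition 3.* Suppose the probe fails at $z'$, and let $u=\nabla h(z')$. By convexity, $\langle u,y-z'\rangle<h(y)-t$ for all $y$. Taking $y=z$ gives $\langle u,z'-z\rangle>0$. Since $p-z'$ is a nonnegative multiple of $z'-z$, we get $\langle u,y-p\rangle<h(y)-t$. Now use $\|v-u\|\le\zeta$.

Each accepted step of length $s$ costs at most $e^t$ and reduces the distance from walker to target by $s$. Changes of target increase that distance by at most $\ell$ in total, so there are at most $\ell/s$ such steps. Each probe makes at most $d+1$ other evaluations, all within distance $s+1$ of $C$. ∎

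### B.2 Technical lemmas

**Lemma 2.** At a good level, an $\epsilon$-solution can be probed successfully with path length $O(\sqrt d\,R)$ and at most $eV^{d+1}+1$ probes, where $V=d\log(8\kappa R/\epsilon)$.

*Proof.* Start with $K=\mathbb B(0,2R)$. Let $b\in K$ be the point selected by Fact 4. Probe
$$p=(1-1/V)\,b+\mathrm{cg}(K)/V,$$
replace $K$ by $K\cap\{y:\langle v,y-p\rangle\le0\}$, and repeat.

Let $r_0=\epsilon/(4\kappa)$. We claim that $\mathbb B(x^*,r_0)$ stays in $K$ until an $\epsilon$-solution is probed successfully. On this ball $h\le t-\frac12$, so failed probes preserve it for small $\zeta$. At a successful probe with $D=\|p-x^*\|>\epsilon$, every $y$ in the ball satisfies
$$\langle\nabla f(p),y-p\rangle\le-\mu D^2+LDr_0\le-\tfrac34\mu\epsilon^2.$$
These cuts also preserve the ball for small $\zeta$. Thus $\log\mathrm{vol}K$ falls by at most $V$ in total.

The body $(1-1/V)b+K/V$ lies in $K$ and has centroid $p$. By Fact 3, each cut removes at least a fraction $V^{-d}/e$ of $K$. This bounds the number of probes.

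A cut removing a fraction $\chi$ moves the centroid by at most $4R\chi\le4R\log\frac1{1-\chi}$. The centroid therefore travels at most $4RV$, and $p$ travels at most $O(\sqrt d\,R)+4R$. ∎

The next lemma is a local version of the classical center-of-gravity method.

**Lemma 3.** Let $0<\xi\le1$ and $\|b\|,\|q\|\le10R$. With at most $M=O(d\log^2(2R/\xi))$ probes, one can find a successfully probed point within $\xi$ of $\Pi_Cb$. All probes lie within $8(\|q-\Pi_Cb\|+\xi)$ of $q$.

*Proof.* For $r=\xi,2\xi,4\xi,\dots$, start from $K=\mathbb B(q,4r)$ and perform $O(d\log(2R/\xi))$ rounds. In each round, probe $p=\mathrm{cg}(K)$ and keep the part of $K$ where $\langle u,y-p\rangle\le0$. Here $u=v$ on failure and $u=p-b$ on success. (If $p=b$ succeeds, return it.) Let $x$ be the successful probe of this run that is closest to $b$. Stop if $x$ exists and lies in $\mathbb B(q,2r)$.

*Claim.* Suppose $r\le40R$ and $C$ meets $\mathbb B(q,2r)$. Then $x$ exists and is within $\xi$ of the projection $y_r$ of $b$ onto $C\cap\mathbb B(q,4r)$.

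To prove this, take $u_0\in C\cap\mathbb B(q,2r)$ and $\theta=\xi/(1000R)$. Put
$$B_1=(1-\theta)u_0+\theta\,\mathbb B(0,\tfrac12),\qquad B_2=(1-\theta^2)y_r+\theta^2B_1.$$
The ball $B_1$ is within $\xi$ of $u_0$, so both balls lie in $\mathbb B(q,4r)$. Since $h\le t-\frac12$ on $\mathbb B(0,\frac12)$, convexity gives $h\le t-\theta^3/2$ on $B_2$. Hence failed probes never cut $B_2$ when $\zeta$ is small.

The ball $B_2$ has radius $\theta^3/2$. By Fact 3, some $y\in B_2$ is removed within the allotted rounds, necessarily by a successful probe. That probe is closer to $b$ than $y$ is. The projection inequality then gives
$$\|x-y_r\|^2\le\|x-b\|^2-\|y_r-b\|^2\le\|y-b\|^2-\|y_r-b\|^2\le320R\theta^2\cdot360R\le\xi^2,$$
which proves the claim.

Let $D=\|q-\Pi_Cb\|$. Since $0\in C$, we have $D\le20R$. At the first $r\ge D$ we have $y_r=\Pi_Cb$, and the claim forces a stop. So the final $r$ is at most $\max\{\xi,2D\}$.

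Whenever the procedure stops, the claim applies and gives $y_r\in\mathbb B(q,3r)$. The ball constraint is then inactive, so $y_r=\Pi_Cb$. ∎

**Lemma 4.** Let $\kappa\ge2$. At a good level, an $\epsilon$-solution can be probed successfully with path length $O(\sqrt{\log\kappa}\,R)$ and $\mathrm{poly}(d,\kappa,\log(R/\epsilon))$ probes.

*Proof.* Let $J=\lceil\kappa\log(2/\epsilon)\rceil$. For an integer $N$ fixed below, put $\gamma=1/(NL)$, $n=NJ$ and $P=\Pi_C\circ(I-\gamma\nabla f)$.

*The exact sequence.* Let $y_k=P^k(0)$ and $\Delta_k=y_{k+1}-y_k$. The map $P$ fixes $x^*$ and is $(1-\frac1{N\kappa})$-Lipschitz. Hence
$$\|y_n-x^*\|\le\epsilon R/2,\qquad \|\Delta_k\|\le\frac RN\Big(1-\frac1{N\kappa}\Big)^k.$$
For $u\in C$, the descent inequality (Beck and Teboulle 2009, Lemma 2.3) states that
$$2\gamma\big(f(y_{k+1})-f(u)\big)\le\|y_k-u\|^2-\|y_{k+1}-u\|^2.$$
Using it with $u=y_k$ and then with $u=x^*$ gives
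$$\sum_{k\ge1}k\|\Delta_k\|^2\le2\gamma\sum_{k\ge1}k\big(f(y_k)-f(y_{k+1})\big)=2\gamma\sum_{k\ge1}\big(f(y_k)-f(x^*)\big)\le R^2.$$
The indices $k<N$ contribute at most $R$ to $\sum\|\Delta_k\|$, and the indices $k>N\kappa^2$ contribute at most $\kappa e^{-\kappa}R$. Applying Cauchy–Schwarz to the rest gives
$$\sum_k\|\Delta_k\|\le\big(2+\sqrt{1+2\log\kappa}\big)R.\tag{4}$$

Both factors of $P$ are firmly nonexpansive, so $\|\Delta_k\|^2\le\|\Delta_{k-1}\|^2-\frac12\|\Delta_k-\Delta_{k-1}\|^2$ for $k\ge1$. Set $\Delta_{-1}=0$. Telescoping and Cauchy–Schwarz give
$$\sum_{k=0}^{n-1}\|\Delta_k-\Delta_{k-1}\|\le(1+\sqrt{2n})\|\Delta_0\|\le3R\sqrt{J/N}.\tag{5}$$

*The computed sequence.* Probe $x_0=0$ and set $x_{-1}=0$. Obtain $x_{k+1}$ from Lemma 3 with
$$b=x_k-\gamma\hat\nabla f(x_k),\qquad q=2x_k-x_{k-1},\qquad \xi=\epsilon/(4n^3).$$
Take $\zeta\le\xi/\gamma$. By induction, $\|x_k-y_k\|\le2k\xi\le\epsilon/(2n^2)$ for $k\le n$, and $\|b\|,\|q\|\le10R$ at each stage. In particular, $x_n$ is an $\epsilon$-solution.

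The probes of stage $k$, which include $x_{k+1}$, lie in a ball of radius $O(\|\Delta_k-\Delta_{k-1}\|+n^{-2})$. By (5), the whole probe path has length at most
$$\sum_k\|\Delta_k\|+O(M)\big(R\sqrt{J/N}+1/n\big),\qquad M=O\big(d\log^2(RNJ/\epsilon)\big).$$
Choose the least $N$ with $N\ge JM^2$, which is polynomial in $d$, $\kappa$ and $\log(R/\epsilon)$. The second term is then $O(R)$, and (4) bounds the first. There are at most $nM+1$ probes. ∎

**Lemma 5.** Let $u_1,\dots,u_k\in\mathbb R^{d'}$, with each $u_j$ within distance $s$ of $\mathrm{conv}(0,u_1,\dots,u_{j-1})$. If $ks\le d'r/2$, then some unit vector $v$ has $|\langle v,u_j\rangle|\le2r$ for all $j$.

*Proof.* Let $Q_j=\mathrm{conv}(\mathbb B(0,r),\pm u_1,\dots,\pm u_j)$. Let $D_j$ be the largest absolute determinant of $d'$ vectors from $Q_j$, so that $D_0=r^{d'}$.

By multilinearity, $D_j$ is attained with all columns in $Q_{j-1}\cup\{\pm u_j\}$. Since $D_j>0$, at most one column is $\pm u_j$. As $u_j\in(1+s/r)Q_{j-1}$, we get $D_j\le(1+s/r)D_{j-1}$.

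Hence $D_k\le r^{d'}e^{d'/2}<(2r)^{d'}$, so $Q_k$ does not contain $\mathbb B(0,2r)$. A hyperplane separating $Q_k$ from a point of that ball supplies $v$. ∎

### B.3 Full proofs of Theorems 4 and 5

*Proof of Theorem 4.* Choose Lemma 2 or Lemma 4, and let $T$ and $\ell$ be its bounds on the number of probes and the path length. Run its strategy at each level. Move to the next level when the strategy ends or is about to exceed either bound.

Since $h(0)\le h(x^*)$, the first good level has $t<h(x^*)+2$. Summing Proposition 3 over the levels up to this one gives a geometric series, so
$$\rho=O\big(\ell/\log R+Td\sqrt R\big).$$
Lemma 4 yields the first claim. In both lemmas, $T$ is polylogarithmic in $R$ for fixed $d,\kappa,\epsilon$, which yields the second. ∎

*Proof of Theorem 5.* Let the algorithm have ratio $\rho<\infty$. On any instance with $g\equiv1$, it evaluates an $\epsilon$-solution within $\rho$ queries in expectation. In particular, $\rho\ge1$.

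**Randomized algorithms.** Use the objects in the proof of Theorem 2 with $c=0$. Our hypotheses give $\Phi>1/12$ and $\epsilon<\sqrt{\Phi/(\kappa-1)}$. Put $\psi(x)=\max\{\langle a,x\rangle,\langle\sigma a,x\rangle\}$, and run the algorithm on $(f,1)$.

For $0\le b\le\Phi R$, let $X_b$ be the first query with $\psi>b$. By (3), all earlier queries lie in $W$, and $X_b$ comes no later than the first $\epsilon$-solution.

Let $H=\{x:\langle a,x\rangle\le b\}$, which contains $0$ and $y$. The queries through $X_b$ are the same on $(f,e^{h_H})$ and on its mirror image under $\sigma$. Both are admissible instances whose optimum costs $1$. By Fact 5,
$$\mathbb E\,e^{\psi(X_b)-b-1/2}\le2\rho.$$
Put $s=\log(4\rho)+\frac12$. By Markov's inequality, $\psi(X_b)\in(b,b+s]$ with probability at least $\frac12$. These intervals are disjoint for $b=0,s,2s,\dots$. Counting queries gives $\rho\ge\Phi R/(2s)$, and hence $\rho=\Omega(R/\log R)$.

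**Deterministic algorithms.** The bound just proved suffices for $\kappa<128$. Otherwise normalize $\mu=1$, and put
$$m=\min\{\lfloor d/2\rfloor+1,\lfloor\log_4(\kappa/8)\rfloor\}\ge2,\qquad \theta=R/\sqrt m,\qquad s=\log\rho+\tfrac12.$$
We show that $\rho s\ge(m-1)\theta/64$. This proves the theorem, since $m=\Theta(\min\{d,\log\kappa\})$ and $m\le R$. Suppose the inequality fails.

*Step 1: slow growth.* Consider a run on an admissible instance $(f,1)$, with queries $x^1,x^2,\dots$. Every $x^k$ up to and including the first $\epsilon$-solution satisfies
$$\mathrm{dist}(x^k,H)\le s,\qquad H=\mathrm{conv}(0,x^*,x^1,\dots,x^{k-1}).\tag{6}$$
Indeed, the run on $(f,e^{h_H})$ has the same first $k$ queries, and it pays at least $e^{\mathrm{dist}(x^k,H)-1/2}$ while its optimum costs $1$.

*Step 2: the losses.* Let $\omega_j=(4^{m-j}-1)/3$, so that $\omega_{j-1}=4\omega_j+1$. For orthonormal $v_1,\dots,v_i$ with $i\le m$, define
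$$f_i(x)=\frac12\|x\|^2+\frac12\sum_{j=0}^i\omega_j\,(4z_j-z_{j+1}-2\theta)_+^2.$$
Here $z_j=\langle v_j,x\rangle$ for $1\le j\le i$, and $z_0=z_{i+1}=\theta$. This function is 1-strongly convex, and its smoothness constant is at most $1+17\sum_j\omega_j\le8\cdot4^m\le\kappa$.

At $y_i=\theta(v_1+\dots+v_i)$ every bracket equals $\theta$. The gradient there has $v_j$-component $\theta(1+4\omega_j-\omega_{j-1})=0$ and no other components. So $y_i$ is the minimizer, and $\|y_i\|\le R$. Since $\epsilon R\le\theta/3$, every $\epsilon$-solution of $f_i$ has $\langle v_i,x\rangle>\theta/4$.

*Step 3: choosing the directions.* Pick any unit vector $v_1$ and set $k_0=0$. Given $v_1,\dots,v_i$ with $i<m$, run the algorithm on $(f_i,1)$. Let $k_i$ be the index of its first query with $\langle v_i,x\rangle>\theta/4$. By Step 2, $k_i\le\rho$ and (6) holds for all $k\le k_i$.

Project these queries onto the orthogonal complement of $v_1,\dots,v_i$. It has dimension $d-i\ge m-1$, and $y_i$ projects to $0$. Lemma 5 with $r=\theta/32$ gives a unit vector $v_{i+1}$ in this complement with
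$$|\langle v_{i+1},x^k\rangle|\le\theta/16\qquad(k\le k_i).\tag{7}$$
At each $x^k$ with $k<k_i$, the terms with $j\ge i$ vanish in both $f_i$ and $f_{i+1}$, and the other terms agree. So the run on $(f_{i+1},1)$ has the same first $k_i$ queries. By (7), the indices $k_i$ are strictly increasing.

*Step 4: counting.* Consider the run on $(f_m,1)$. By (7), none of its first $k_{m-1}$ queries is an $\epsilon$-solution. So (6) holds for them with $x^*=y_m$.

Fix $1\le i<m$. The linear function $\langle v_i-v_{i+1},x\rangle$ vanishes at $0$ and at $y_m$. By (7), it is at most $\theta/8$ on the first $k_{i-1}$ queries, and it exceeds $3\theta/16$ at $x^{k_i}$. By (6), its maximum over $0$ and the queries made so far rises by at most $\sqrt2\,s$ per query. Therefore
$$k_i-k_{i-1}\ge\frac{\theta}{16\sqrt2\,s}.$$
Summing over $i$ gives $\rho s\ge k_{m-1}s\ge(m-1)\theta/23$, which contradicts $\rho s<(m-1)\theta/64$. ∎
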